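\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Explicit Critical Values for Valid Heteroskedasticity Robust Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Size-controlling critical values for heteroskedasticity robust tests are known to exist under weak conditions, but for a general design they are computed by a heuristic search over the error variances. We show how to obtain them from the maximum of the test statistic over error vectors with at most $s$ nonzero coordinates. For a single restriction, once the statistic is measured in units of this maximum, Student's one-sample problem is least favorable among all designs, residual weights and variance patterns. For instance, $4/3$ times the maximum over vectors with three nonzero coordinates is a valid $5\%$ critical value, and the best possible factor is $1.3313$ to four decimals. For several restrictions we prove a bound of the same type whose constants depend neither on the design nor on the sample size.
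\end{abstract}

\section{Introduction}

Tests based on the covariance estimators of White (1980) and MacKinnon and White (1985) can overreject severely when asymptotic critical values are used. P\"otscher and Preinerstorfer (2025), henceforth PP, propose to use instead the smallest critical value $C_\Diamond(\alpha)$ that keeps the null rejection probability at or below $\alpha$ for all error variances. Their main result, Theorem 5.1, shows that $C_\Diamond(\alpha)$ exists under a generically satisfied condition, and that the resulting size equals $\alpha$ for all $\alpha$ up to some positive $\alpha^*$. For a single restriction, P\"otscher and Preinerstorfer (2024) replace that condition by a necessary and sufficient one.

These are existence results. PP also give an explicit lower bound $C^*$ for $C_\Diamond(\alpha)$, but no upper bound. Their algorithms search over an $(n-1)$-dimensional simplex of variances. Such a search approaches the worst case from below, and so cannot certify that the critical value it returns is valid.

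Explicit valid critical values are known in special cases. Bakirov and Sz\'ekely (2005) treat the location model, while Bakirov (1998) and Ibragimov and M\"uller (2016) treat the comparison of two means, all for restricted ranges of $\alpha$. For general designs, the closest result known to us is that of Hansen (2025), who bounds the tails of a jackknife $t$-statistic by those of the Cauchy distribution. At the $5\%$ level this gives the critical value $161.4$ for the squared statistic, compared with the asymptotic value $3.84$.

The present paper turns the existence theorem of PP into a formula. Let $C_s^*$ be the largest value of the test statistic over error vectors with at most $s$ nonzero coordinates. Under the conditions of PP, $C_1^*$ is their lower bound $C^*$. For a single restriction, every $s$, and every $t\ge1$, we determine the largest size that the critical value $tC_s^*$ can have in any regression model (Theorem \ref{main}). The case $s=1$ is the Cauchy bound, and the case $s=3$ gives
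\[
C_1^*\le C_\Diamond(0.05)\le \tfrac43\,C_3^* .
\]
In large, well balanced designs the upper bound is about $4$. In the two-sample problems of Example \ref{ex:two}, our critical values either equal $C_\Diamond(0.05)$ or exceed it by at most $1.4\%$. For $q$ restrictions, we show that a multiple of $C_s^*$ depending only on $q$, $s$ and $\alpha$ controls size (Theorem \ref{several}); we do not claim that this multiple is sharp. Two further consequences are the growth rate of $C_\Diamond(\alpha)$ as $\alpha\to0$, and the identity $\alpha^*=1/2$ for a single restriction (Proposition \ref{rate}).

Section \ref{frame} sets up the model, and Section \ref{intuition} explains the idea. The results are stated in Sections \ref{one} and \ref{many} and extended in Section \ref{general}. Section \ref{concl} concludes. The proofs are in Appendices \ref{appA}--\ref{appC}.

\section{Framework}\label{frame}

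Let $\mathbf Y=X\beta+\mathbf U$, where $X$ is a nonrandom $n\times k$ matrix of rank $k<n$, and $\mathbf U\sim N(0,\Sigma)$ with $\Sigma$ an unknown positive definite diagonal matrix. The null hypothesis is $R\beta=r$, where $R$ is $q\times k$ of rank $q\ge1$. Put
\[
M=I_n-X(X'X)^{-1}X',\qquad V=X(X'X)^{-1}R',
\]
and let $e_1,\dots,e_n$ be the standard basis of $\R^n$. If the null hypothesis holds and the error vector equals $y$, then $R\hat\beta-r=V'y$ and the residual vector is $My$. The two statistics in Theorem 5.1 of PP are therefore of the form
\[
T(y)=y'V\,\Omega(y)^{-1}V'y ,
\]
with $T(y)=0$ if $\Omega(y)$ is singular. The robust statistic $T_{Het}$ and the uncorrected statistic $T_{uc}$ correspond to
\[
\Omega_{Het}(y)=V'\diag\big(d_i(My)_i^2\big)V,\qquad \Omega_{uc}(y)=\frac{y'My}{n-k}\,V'V .
\]
The weights $d_i>0$ are arbitrary constants. For example, HC0, HC2 and HC3 use $d_i=1$, $M_{ii}^{-1}$ and $M_{ii}^{-2}$, with $d_i=1$ if $M_{ii}=0$.

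Throughout, $T$ is either of the two statistics, and we assume that $\det\Omega(y)$ is not identically zero. This is automatic for $T_{uc}$. For $T_{Het}$ it is Assumption 1 of PP (see their Lemma 3.1), without which $T_{Het}\equiv0$. Writing $P_\Sigma$ for $N(0,\Sigma)$, the size of the test with critical value $C$ is
\[
S(C)=\sup_\Sigma P_\Sigma(T\ge C),
\]
and $C_\Diamond(\alpha)$ is the smallest $C$ with $S(C)\le\alpha$.

For $v=Va\in\spn(V)$ we have $a'\Omega(y)a=y'N_vy$, where
\[
N_v=M\diag(d_iv_i^2)M\quad\text{for }T_{Het},\qquad N_v=\frac{v'v}{n-k}M\quad\text{for }T_{uc}.
\]
Define $T_v(y)=(v'y)^2/y'N_vy$, with $0/0=0$ and $x/0=\infty$ for $x>0$, and let $\bar T(y)=\sup_{v\in\spn(V)}T_v(y)$. Then $\bar T(y)=T(y)$ whenever $\Omega(y)$ is nonsingular, hence almost everywhere. Call a vector \emph{$s$-sparse} if it has at most $s$ nonzero coordinates, and set
\begin{equation}\label{Cs}
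C_s^*=\sup\{\bar T(y): y\text{ is $s$-sparse}\}.
\end{equation}
These numbers depend only on $X$, $R$ and the weights. They satisfy $0=C_0^*<C_1^*\le C_2^*\le\cdots$.

Finiteness of $C_s^*$ implies $s\le n-k$. To see this, take $k$ linearly independent rows of $X$. Some vector $b$ of the dual basis has $Rb\ne0$, and then $y=Xb$ is $(n-k+1)$-sparse with $\bar T(y)=\infty$.

If $q=1$, write $v=V$ and $N=N_v$. Then
\begin{equation}\label{compute}
C_s^*=\max_{I\subseteq\{1,\dots,n\},\ |I|=s} v_I'(N_{II})^{+}v_I ,
\end{equation}
where $+$ denotes the Moore--Penrose inverse, and a term is read as $\infty$ if $v_I\notin\spn(N_{II})$. Thus $C_3^*$ is found by solving $\binom n3$ linear systems of order three.

Finally, $F_{1,m}$ denotes a random variable having the $F$-distribution with $1$ and $m$ degrees of freedom, and $f_m(\alpha)$ denotes its $(1-\alpha)$-quantile.

\section{Some intuition on why sparse vectors matter}\label{intuition}

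Let $q=1$. The event $T>C$ says that a quadratic form in standard normal variables, with matrix $G=\Sigma^{1/2}(CN-vv')\Sigma^{1/2}$, is negative. Its probability is determined by the eigenvalues of $G$, which depend on $\Sigma$ in a complicated way. The signs of the principal minors of $G$, however, do not depend on $\Sigma$ at all. If $C\ge C_s^*$, all principal minors of order at most $s$ are nonnegative, and hence so are the first $s$ elementary symmetric functions of the eigenvalues. At most one eigenvalue is negative. Under these constraints the probability turns out to be largest when all positive eigenvalues are equal, which is the situation of Student's test.

The passage from principal submatrices to symmetric functions is the ``hyperbolic relaxation'' of Blekherman et al.\ (2022). They use it to bound the smallest eigenvalue, and their extremal matrix is the one that corresponds to Student's test here.

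\section{Size control results for a single restriction}\label{one}

For $1\le s\le n-k$, $t\ge1$ and $0<\alpha<1$ define
\begin{align*}
b_s(t)&=\max_{s\le m\le n-k}\Pr\Big(F_{1,m}>\frac{t\,s\,m}{m-s+1}\Big),\\
K_s(\alpha)&=\max\Big\{1,\ \max_{s\le m\le n-k}\frac{m-s+1}{s\,m}\,f_m(\alpha)\Big\}.
\end{align*}

\begin{theorem}\label{main}
Let $q=1$, and let $s\ge1$ be such that $C_s^*<\infty$.

(a) For every $t\ge1$,
\begin{equation}\label{bound}
S(tC_s^*)\le b_s(t)\le(1+t)^{-s/2}.
\end{equation}

(b) For every $0<\alpha<1$, the critical value $K_s(\alpha)C_s^*$ gives a test of size at most $\alpha$.

(c) Among all testing problems with one restriction, finite $C_s^*$ and at most $n-k$ residual degrees of freedom, the maximum of $S(tC_s^*)$ equals $b_s(t)$. It is attained by Student's one-sample test under homoskedasticity. In particular, $K_s(\alpha)$ is the smallest factor $t\ge1$ for which $tC_s^*$ controls size in all these problems.
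\end{theorem}

The condition $C_1^*<\infty$ is necessary for any size-controlling critical value to exist, and generically $C_s^*<\infty$ for all $s\le n-k$; see Proposition \ref{rate}. Since $K_s(\alpha)C_s^*$ does not involve $\mathbf Y$, it may be minimized over $s$.

\begin{remark}\label{five}
\emph{(The $5\%$ level)} For $n-k\ge7$, the rounded values of the first three factors are
\[
K_1(0.05)=161.45,\qquad K_2(0.05)=4.6282,\qquad K_3(0.05)=1.3313 .
\]
The maxima occur at $m=1$, $2$ and $7$, where $f_m(0.05)$ is $161.45$, $18.513$ and $5.5914$. Only $m<70$ needs to be checked, since $f_m(0.05)$ decreases in $m$ and $f_{70}(0.05)<3.98$. For $n-k<7$ the factors cannot be larger. Hence $\frac43C_3^*$ is always a valid $5\%$ critical value.
\end{remark}

\begin{remark}
\emph{(The Cauchy bound)} If $M_{ii}>0$, then $e_i'N_ve_i\ge d_iv_i^2M_{ii}^2$ for $T_{Het}$, so that
\begin{equation}\label{C1}
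\bar T(e_i)\le d_i^{-1}M_{ii}^{-2}.
\end{equation}
Thus $C_1^*\le1$ for HC3 when all $M_{ii}$ are positive. As $b_1(t)=\Pr(F_{1,1}>t)$ by Appendix \ref{appB}, the case $s=1$ is Hansen's (2025) bound in this setting. The improvement comes from $s\ge2$.
\end{remark}

\subsection{Some examples}

For a given design, $K_s(\alpha)C_s^*$ is only an upper bound for $C_\Diamond(\alpha)$. The following examples show how close it can be.

\begin{example}\label{ex:loc}
\emph{(Location model)} Let $X=\iota=(1,\dots,1)'$, $R=1$ and $n=m+1$. Then $T_{uc}$ is the square of Student's statistic, and it coincides with $T_{Het}$ for HC2. Here $v=\iota/n$ and $N=(I_n-\iota\iota'/n)/(nm)$, so (\ref{compute}) gives
\[
C_s^*=\frac mn\cdot\frac{s}{1-s/n}=\frac{sm}{m-s+1},\qquad 1\le s\le m .
\]
Under homoskedasticity $T$ is distributed as $F_{1,m}$. Hence $P_{I_n}(T\ge tC_s^*)$ is the $m$-th term in the definition of $b_s(t)$.
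\end{example}

\begin{example}\label{ex:two}
\emph{(Two groups)} For the comparison of two means with group sizes $n_1$ and $n_2$,
\[
T=\frac{(\bar y_1-\bar y_2)^2}{w_1Q_1+w_2Q_2},
\]
where $Q_j$ is the centered sum of squares in group $j$. We have $w_j=1/(n_j(n_j-1))$ for HC2, and $w_j=(n_1^{-1}+n_2^{-1})/(n-2)$ for $T_{uc}$.

Let $s<\min(n_1,n_2)$, and allow $s_j$ nonzero coordinates in group $j$, with $s_1+s_2=s$. By Example \ref{ex:loc} and the Cauchy--Schwarz inequality, the maximum of $T$ is $\sum_js_j/(w_jn_j(n_j-s_j))$. This is convex in $s_1$, so
\[
C_s^*=\max_{j=1,2}\frac{s}{w_jn_j(n_j-s)} .
\]
On the other hand, taking equal variances in group 1 and letting those in group 2 tend to zero shows that $C_\Diamond(\alpha)\ge f_{n_1-1}(\alpha)/(w_1n_1(n_1-1))$. For $n=30$ and $\alpha=0.05$, the setting of Table 4 in PP, we obtain the following rounded values.
\begin{center}
\begin{tabular}{lrrrrr}
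\hline
 & $n_1$ & $s$ & lower bound & $K_s(0.05)C_s^*$ & search in PP\\
\hline
HC2 & 3 & 2 & 18.51 & 18.51 & 17.48\\
$T_{uc}$ & 3 & 2 & 233.26 & 233.26 & 225.97\\
HC2 & 9 & 3 & 5.32 & 5.33 & 5.10\\
$T_{uc}$ & 9 & 3 & 13.03 & 13.05 & 12.70\\
both & 15 & 3 & 4.60 & 4.66 & 4.59\\
\hline
\end{tabular}
\end{center}
For $n_1=3$ the two bounds agree exactly, and so determine $C_\Diamond(0.05)$. The searched values fall short of $C_\Diamond(0.05)$ in every row. For HC2 the exact values were known from Ibragimov and M\"uller (2016), and PP note the discrepancy.
\end{example}

\begin{example}
\emph{(Well balanced designs)} Let $q=1$ and use HC0. Let $H$ be the orthogonal projection onto $\spn(\diag(v)X)$, and let $h=\max_iH_{ii}$. For $s$-sparse $y$ and $x=\diag(v)y$ we have $(v'y)^2\le s\|x\|^2$ and
\[
y'Ny=\|\diag(v)My\|^2\ge\|(I_n-H)x\|^2\ge(1-sh)\|x\|^2 .
\]
Hence $C_s^*\le s/(1-sh)$ if $sh<1$. Under $P_{I_n}$ the variables $v'y$ and $y'Ny$ are independent, and the second has mean at most $v'v$. The tail function of $\chi_1^2$ is convex and decreasing, so Jensen's inequality gives $S(C)\ge\Pr(\chi_1^2\ge C)$. For $h<1/3$ it follows that
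\[
3.84\le C_\Diamond(0.05)\le\tfrac43C_3^*\le\frac4{1-3h}.
\]
For small $h$, the confidence interval based on $\frac43C_3^*$ is therefore at most about $2\%$ longer than the one based on $C_\Diamond(0.05)$.
\end{example}

\section{Size control results for any number of restrictions}\label{many}

For $q>1$ the rejection region of $T_{Het}$ is no longer described by one quadratic form. Nevertheless, $C_s^*$ still controls the size.

\begin{theorem}\label{several}
Let $q\ge1$ and $t\ge1$, and let $s\ge1$ be such that $C_s^*<\infty$.

(a) With $L=q$ for $T_{uc}$ and $L=\binom n{q-1}$ for $T_{Het}$,
\[
S(qtC_s^*)\le L\,b_s(t).
\]
In particular, the critical value $qK_s(\alpha/L)C_s^*$ gives a test of size at most $\alpha$.

(b) There is a constant $A_q$, depending only on $q$, such that
\[
S(2qtC_s^*)\le A_q\,s^{q^2-1}\,b_s(t)\le A_q\,s^{q^2-1}(1+t)^{-s/2}.
\]
\end{theorem}

Part (a) is fully explicit. In Part (b) we have not computed $A_q$, but the final bound is free of $n$, $k$, $X$, $R$ and the weights. Taking $t=1$ shows that $2qC_s^*$ controls size as soon as $s$ exceeds a multiple of $\log(2/\alpha)$, the multiple depending only on $q$.

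Let $\nu$ be the largest $s\ge0$ with $C_s^*<\infty$. The next result shows that, for $s=\nu$, the power of $t$ in Theorems \ref{main} and \ref{several} is exact for every individual design. It also supplies the remaining assertions of Theorem 5.1 in PP.

\begin{proposition}\label{rate}
(a) We have $\nu\ge1$ if and only if
\begin{equation}\label{cond}
V'e_i=0\quad\text{for every $i$ with }e_i\in\spn(X).
\end{equation}
If $\nu=0$, then $S\equiv1$. If every $k$ rows of $X$ are linearly independent, then $\nu=n-k$.

(b) Let $\nu\ge1$. There are positive constants $c_1,c_2$, depending on $X$, $R$ and the weights, such that
\[
c_1C^{-\nu/2}\le S(C)\le c_2C^{-\nu/2}\qquad\text{for }C\ge1 .
\]
The critical value $C_\Diamond(\alpha)$ exists for all $0<\alpha<1$, and is of exact order $\alpha^{-2/\nu}$ as $\alpha\to0$.

(c) Let $\nu\ge1$ and $\alpha^*=\sup\{S(C):S(C)<1\}$. Then $\alpha^*>0$ and $S(C_\Diamond(\alpha))=\min(\alpha,\alpha^*)$. If $q=1$, then $\alpha^*=1/2$ and $C_\Diamond(1/2)=C_1^*$.
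\end{proposition}

Condition (\ref{cond}) is the one that PP impose for $T_{uc}$, and it is weaker than the one they impose for $T_{Het}$. Its necessity is their Proposition 5.7. Its sufficiency for $T_{Het}$ when $q=1$ is due to P\"otscher and Preinerstorfer (2024).

\section{Generalizations}\label{general}

(i) All upper bounds on the size remain true if the errors are independent standard normal variables multiplied by positive random scales, the vector of scales being independent of the normal variables. It suffices to condition on the scales, as in Section 7.1 of PP.

(ii) The proof of Theorem \ref{main}(a),(b) uses only that $N$ is nonnegative definite with rank at most $n-k$. It thus covers the statistics with restricted residuals in Section 6 of PP when $q=1$, provided $n-k$ is replaced by $n-k+1$ and the test rejects for $T>C$.

(iii) Let $q=1$, let $\Sigma$ be block diagonal with arbitrary positive definite blocks, and let $y'Ny$ be a cluster robust variance estimator that is a nonzero, nonnegative quadratic form in the residuals. Define $C_s^*$ by maximizing over vectors supported on at most $s$ clusters. An orthogonal change of coordinates within each cluster makes $\Sigma$ diagonal, and vectors that are $s$-sparse in the new coordinates are supported on at most $s$ clusters. Hence Theorem \ref{main}(a),(b) holds in this setting too.

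\section{Conclusion}\label{concl}

A valid critical value for a heteroskedasticity robust test can be found without searching over the error variances. For a single restriction at the $5\%$ level, it is enough to maximize the statistic over triples of observations and multiply by $4/3$. If this maximum is infinite, pairs or single observations can be used with the larger factors of Remark \ref{five}. If even $C_1^*$ is infinite, no valid critical value exists. For several restrictions, factors that do not depend on the design exist, and their best values remain open.

\appendix

\section{Appendix: An inequality for Gaussian quadratic forms}\label{appA}

Let $E_j(\mu)$ be the $j$-th elementary symmetric function of a vector $\mu$, with $E_0=1$. For a symmetric matrix $G$, let $E_j(G)$ be this function of its eigenvalues; it equals the sum of the principal minors of order $j$. For $\mu\in[0,\infty)^p$ and independent standard normal $z_0,\dots,z_p$, put
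\[
\Psi(\mu)=\Pr\Big(z_0^2>\sum_{j=1}^p\mu_jz_j^2\Big).
\]
Craig's (1991) formula states that $\Pr(z_0^2>x)=\frac2\pi\int_0^{\pi/2}\exp(-x/(2\sin^2\theta))\,d\theta$ for $x\ge0$. Conditioning on $z_1,\dots,z_p$ therefore gives
\begin{equation}\label{craig}
\Psi(\mu)=\frac2\pi\int_0^{\pi/2}\prod_{j=1}^p\Big(1+\frac{\mu_j}{\sin^2\theta}\Big)^{-1/2}d\theta .
\end{equation}
Using an integral representation to reduce an extremal problem to equal nonzero coordinates follows Bakirov and Sz\'ekely (2005). The variation of two coordinates at a time is in the spirit of Hoeffding (1956).

\begin{lemma}\label{extremal}
Let $1\le s\le p$, $t>0$ and $\mathcal F=\{\mu\in[0,\infty)^p:E_s(\mu)\ge E_{s-1}(\mu)>0\}$. Then for every $\mu\in\mathcal F$,
\[
\Psi(t\mu)\le\max_{s\le m\le p}\Pr\Big(F_{1,m}>\frac{tsm}{m-s+1}\Big).
\]
\end{lemma}

\noindent\textbf{Proof:} On $\mathcal F$ the numbers $E_0,\dots,E_s$ are positive, and by Newton's inequalities $E_j/E_{j-1}$ is nonincreasing in $j\le s$. All these ratios are thus at least $1$. Hence $\mathcal F=\{E_s\ge E_{s-1}\ge1\}$, which is a closed set. By (\ref{craig}), $\Psi$ is continuous, positive and strictly decreasing in each coordinate, and it tends to zero at infinity. So $\Psi(t\mu)$ has a maximizer $\mu$ in $\mathcal F$. It satisfies $E_s(\mu)=E_{s-1}(\mu)$, since otherwise it could be multiplied by a factor less than $1$ without leaving $\mathcal F$.

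Suppose $\mu$ has two different positive coordinates, say $\mu_1$ and $\mu_2$. The point $(a,b)=(\mu_1+\mu_2,\mu_1\mu_2)$ lies in the open set $\{a>0,\ b>0,\ a^2>4b\}$, and every point of this set arises from a pair of positive numbers. With $\mu_3,\dots,\mu_p$ fixed, $E_s-E_{s-1}$ is an affine function of $(a,b)$. It is therefore constant in some direction $(\delta_1,\delta_2)\neq0$. For small $|\varepsilon|$, the point $(a+\varepsilon\delta_1,b+\varepsilon\delta_2)$ thus corresponds to an element $\mu(\varepsilon)$ of $\mathcal F$. With $u=t/\sin^2\theta$,
\[
\Psi(t\mu(\varepsilon))=\frac2\pi\int_0^{\pi/2}\big(1+au+bu^2+\varepsilon u(\delta_1+\delta_2u)\big)^{-1/2}\prod_{j\ge3}(1+u\mu_j)^{-1/2}\,d\theta .
\]
The integrand is strictly convex in $\varepsilon$ for all but at most one $\theta$. The integral is then strictly convex and cannot have a maximum at $\varepsilon=0$, a contradiction.

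Thus $\mu$ has $m\ge s$ positive coordinates, all equal. The equation $E_s=E_{s-1}$ shows that their value is $s/(m-s+1)$, and then $\Psi(t\mu)=\Pr(F_{1,m}>tsm/(m-s+1))$. $\blacksquare$

\begin{lemma}\label{form}
Let $1\le s\le n-k$, $c>0$ and $w\in\R^n$, and let $\Gamma$ be a nonnegative definite $n\times n$ matrix of rank at most $n-k$. Suppose that
\begin{equation}\label{hyp}
E_j(c\Gamma-ww')\ge0\qquad\text{for }j=1,\dots,s .
\end{equation}
Then $\Pr\big((w'z)^2>tc\,z'\Gamma z\big)\le b_s(t)$ for $z\sim N(0,I_n)$ and every $t\ge1$.
\end{lemma}

\noindent\textbf{Proof:} Put $G_t=tc\Gamma-ww'$, so that the event is $\{z'G_tz<0\}$. In the Loewner order, $G_t\succeq G_1$ and $G_t\succeq tG_1$. If $G_1\succeq0$, the event is empty. Otherwise $G_1$ has exactly one negative eigenvalue $-\lambda$, being a rank-one perturbation of a nonnegative definite matrix. Write its other eigenvalues as $\lambda\mu_1\ge\dots\ge\lambda\mu_{n-1}\ge0$. At most $n-k$ of them are positive, because $G_1\preceq c\Gamma$.

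By Weyl's monotonicity theorem, $G_t\succeq G_1$ shows that the smallest eigenvalue of $G_t$ is at least $-\lambda$. Likewise, $G_t\succeq tG_1$ shows that its $j$-th largest eigenvalue is at least $t\lambda\mu_j$ for $j<n$. Hence $\Pr(z'G_tz<0)\le\Psi(t\mu)$.

Finally, $E_j(G_1)=\lambda^j(E_j(\mu)-E_{j-1}(\mu))$, so (\ref{hyp}) gives $E_s(\mu)\ge E_{s-1}(\mu)\ge\dots\ge1$. Now apply Lemma \ref{extremal} with $p=n-k$. $\blacksquare$

\section{Appendix: Proofs for Section \ref{one}}\label{appB}

We begin with two facts that hold for every $q$. First, $T=A/B$ almost everywhere, where $A(y)=y'V\operatorname{adj}(\Omega(y))V'y$ and $B(y)=\det\Omega(y)$ are nonnegative polynomials of degree $2q$. If $B(y)>0$, then $B(My)>0$ and $A(My)=0$. Hence $A-CB$ is a nonzero polynomial for $C>0$, and
\begin{equation}\label{atom}
P_\Sigma(T=C)=0\qquad\text{for all }C>0 .
\end{equation}

Second, suppose $c=C_s^*<\infty$ and let $v\in\spn(V)$. By (\ref{Cs}), all principal submatrices of $cN_v-vv'$ of order at most $s$ are nonnegative definite. This property survives multiplication on both sides by the diagonal matrix $\Sigma^{1/2}$. Summing principal minors shows that
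\begin{equation}\label{holds}
\text{(\ref{hyp}) holds for }c=C_s^*,\quad\Gamma=\Sigma^{1/2}N_v\Sigma^{1/2},\quad w=\Sigma^{1/2}v .
\end{equation}
Since $\rank\Gamma\le\rank M=n-k$, Lemma \ref{form} yields
\begin{equation}\label{scalar}
P_\Sigma(T_v>tC_s^*)\le b_s(t)\qquad\text{for all }t\ge1 .
\end{equation}

\noindent\textbf{Proof of Theorem \ref{main}:} (a) The first inequality in (\ref{bound}) follows from (\ref{atom}) and (\ref{scalar}). For $m\ge s$ and $u\ge0$,
\[
\Big(1+\frac{us}{m-s+1}\Big)^m\ge\Big(1+\frac{us}m\Big)^m\ge(1+u)^s .
\]
Using this in (\ref{craig}) with $u=t/\sin^2\theta\ge t$ gives
\[
b_s(t)\le\Pr(F_{1,s}>ts)\le(1+t)^{-s/2}.
\]
For $s=1$ it also shows that $b_1(t)=\Pr(F_{1,1}>t)$.

(b) By definition, $K_s(\alpha)$ is the smallest $t\ge1$ with $b_s(t)\le\alpha$.

(c) Since $b_s(t)$ is nondecreasing in $n-k$, it bounds the size in all the problems considered. By Example \ref{ex:loc}, each term in the maximum defining $b_s(t)$ is a null rejection probability in one of these problems. $\blacksquare$

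\section{Appendix: Proofs for Section \ref{many}}\label{appC}

The first lemma rests on the conformal decomposition into elementary vectors of Rockafellar (1969); we include the argument. Let $g_i'$ denote the $i$-th row of $V$.

\begin{lemma}\label{finite}
There is a set $\mathcal V\subseteq\spn(V)$ with at most $L$ elements such that $\bar T(y)\le q\max_{v\in\mathcal V}T_v(y)$ for all $y\in\R^n$.
\end{lemma}

\noindent\textbf{Proof:} We construct $\mathcal V$ so that every $v\in\spn(V)$ is a sum of $q$ multiples $v^1,\dots,v^q$ of elements of $\mathcal V$ with $\sum_lN_{v^l}\preceq N_v$. This suffices: if $K=\max_{u\in\mathcal V}T_u(y)$ is finite, then
\begin{equation}\label{cs}
(v'y)^2\le q\sum_l\big((v^l)'y\big)^2\le qK\sum_ly'N_{v^l}y\le qK\,y'N_vy .
\end{equation}

For $T_{uc}$, take an orthogonal basis of $\spn(V)$. For $T_{Het}$, choose for each set of $q-1$ linearly independent rows of $V$ one nonzero vector $a$ orthogonal to them, and let $\mathcal V$ consist of the resulting vectors $Va$. Given any $a\in\R^q$, choose signs $\epsilon_i\in\{-1,1\}$ with $\epsilon_ig_i'a\ge0$. The cone $\{x:\epsilon_ig_i'x\ge0\text{ for all }i\}$ is pointed, because $V$ has rank $q$. By Carath\'eodory's theorem, $a=a_1+\dots+a_q$ with each $a_l$ on an extreme ray of this cone. On an extreme ray, $q-1$ linearly independent constraints hold with equality, so $v^l=Va_l$ is a multiple of an element of $\mathcal V$. For each $i$, the numbers $\epsilon_iv_i^l$ are nonnegative, and hence $\sum_l(v_i^l)^2\le(Va)_i^2$. This gives $\sum_lN_{v^l}\preceq N_{Va}$. $\blacksquare$

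\medskip
To remove the dependence on $n$ we use the cutting lemma of Chazelle and Friedman (1990), in its weighted form (Matou\v sek, 1991). It states that for every $d\ge1$ there is a constant $\gamma_d$ with the following property. Given finitely many hyperplanes in $\R^d$ with nonnegative weights of total $W$, and given $\rho\ge1$, one can cover $\R^d$ by at most $\gamma_d\rho^d$ cells, each an intersection of at most $d+1$ closed half-spaces, so that the hyperplanes meeting the interior of any one cell have total weight at most $W/\rho$.

\medskip
\noindent\textbf{Proof of Theorem \ref{several}:} Part (a) follows from Lemma \ref{finite}, (\ref{atom}), (\ref{scalar}) and the union bound. It implies Part (b) for $T_{uc}$ and for $q=1$. So let $T=T_{Het}$ and $q\ge2$.

Fix $\Sigma$, and put $c=C_s^*$ and $m_i=d_i^{1/2}\Sigma^{1/2}Me_i$. For $a\in\R^q$ and $J\subseteq\{1,\dots,n\}$ define
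\[
w(a)=\Sigma^{1/2}Va,\qquad\Gamma_J(a)=\sum_{i\notin J}(g_i'a)^2m_im_i' .
\]
Then $\Gamma(a):=\Gamma_\emptyset(a)=\Sigma^{1/2}N_{Va}\Sigma^{1/2}$. We first show that a set $J$ of observations of small weight can be omitted at the cost of a factor $2$. We then cover the directions $a$ by cells on which only such a set of the functions $g_i'a$ changes sign.

\emph{Step 1: Weights.} By the Cauchy--Binet formula,
\[
E_j(\Gamma_J(a))=\sum_{|I|=j,\ I\cap J=\emptyset}\phi_I(a)^2,\qquad
\phi_I(a)=\det\big((m_i'm_l)_{i,l\in I}\big)^{1/2}\prod_{i\in I}g_i'a .
\]
Fix $1\le j\le s$. Each $\phi_I$ with $|I|=j$ is a homogeneous polynomial of degree $j$ in $a$. The vectors $(\phi_I(a))_{|I|=j}$, $a\in\R^q$, therefore span a space of dimension at most $\binom{j+q-1}{q-1}\le(s+1)^{q-1}$. Let $\ell_I$ be the diagonal entries of the orthogonal projection onto that space. The Cauchy--Schwarz inequality and the trace of the projection give the usual leverage bounds
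\[
\phi_I(a)^2\le\ell_I\,E_j(\Gamma(a))\quad\text{for all }a,\qquad\sum_{|I|=j}\ell_I\le(s+1)^{q-1}.
\]
Give observation $i$ the weight $\omega_i=\sum_{I\ni i,\,|I|\le s}\ell_I$. Then
\[
\sum_i\omega_i\le(1+\dots+s)(s+1)^{q-1}\le\tfrac12(s+1)^{q+1}.
\]
Call $J$ \emph{light} if $\sum_{i\in J}\omega_i\le1/2$. In that case the $\ell_I$ with $I\cap J\ne\emptyset$ sum to at most $1/2$, so
\begin{equation}\label{half}
E_j(\Gamma_J(a))\ge\tfrac12E_j(\Gamma(a))\qquad\text{for all }a\in\R^q\text{ and }j\le s .
\end{equation}

\emph{Step 2: Omitting a light set.} Let $w\ne0$, and let $\Pi$ be the orthogonal projection onto $w^\perp$. Computing principal minors in an orthonormal basis that contains $w/\|w\|$ shows that, for any symmetric $\Gamma$ and any $x>0$,
\[
E_j(x\Gamma-ww')=x^{j-1}\big(xE_j(\Gamma)-\|w\|^2E_{j-1}(\Pi\Gamma\Pi)\big).
\]
Let $J$ be light, let $a\ne0$, and suppress the argument $a$. Using (\ref{half}), then (\ref{holds}), and then $0\preceq\Gamma_J\preceq\Gamma$, we obtain for $j\le s$
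\[
2cE_j(\Gamma_J)\ge cE_j(\Gamma)\ge\|w\|^2E_{j-1}(\Pi\Gamma\Pi)\ge\|w\|^2E_{j-1}(\Pi\Gamma_J\Pi).
\]
Hence (\ref{hyp}) holds with $2c$ and $\Gamma_J$, and Lemma \ref{form} gives
\begin{equation}\label{light}
\Pr\big((w(a)'z)^2>2tc\,z'\Gamma_J(a)z\big)\le b_s(t).
\end{equation}

\emph{Step 3: Covering the directions.} Consider a facet of the cube $[-1,1]^q$, and identify its affine hull with $\R^{q-1}$. Each function $a\mapsto g_i'a$ that is not constant there defines a hyperplane, to which we give weight $\omega_i$. Apply the cutting lemma with $\rho=(s+1)^{q+1}$, intersect the cells with the facet, and keep the $(q-1)$-dimensional intersections. These still cover the facet, since their union is closed and dense in it.

Doing this for all $2q$ facets covers the boundary of the cube by at most $2q\gamma_{q-1}(s+1)^{q^2-1}$ polytopes $\Delta$. Each is defined by at most $3q$ inequalities in $\R^{q-1}$, and so has at most $2^{3q}$ vertices. The number of pairs $(\Delta,u)$, with $u$ a vertex of $\Delta$, is thus at most $A_qs^{q^2-1}$ for a suitable $A_q$. Let $J(\Delta)$ be the set of $i$ for which $g_i'a$ takes both a positive and a negative value on $\Delta$. The corresponding hyperplanes meet the interior of the cell, so $J(\Delta)$ is light.

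By (\ref{light}), outside an event of probability at most $A_qs^{q^2-1}b_s(t)$ we have
\[
(w(u)'z)^2\le2tc\,z'\Gamma_{J(\Delta)}(u)z\qquad\text{for all pairs }(\Delta,u).
\]
Take such a $z$ and any $a$ on the boundary of the cube, say $a\in\Delta$. By Carath\'eodory's theorem, $a=a_1+\dots+a_q$, where the $a_l$ are nonnegative multiples of vertices of $\Delta$. For $i\notin J(\Delta)$, no two of the numbers $g_i'a_l$ have opposite signs. Hence
\[
\sum_l\Gamma_{J(\Delta)}(a_l)\preceq\Gamma_{J(\Delta)}(a)\preceq\Gamma(a).
\]
As in (\ref{cs}), it follows that $(w(a)'z)^2\le2qtc\,z'\Gamma(a)z$. By homogeneity this holds for all $a\in\R^q$, which means $\bar T(\Sigma^{1/2}z)\le2qtc$. Together with (\ref{atom}) and the second inequality in (\ref{bound}), this proves Part (b). $\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{rate}:} We start with a lower bound. Let $C>0$ and $v\in\spn(V)$. The set $\{y:(v'y)^2>Cy'N_vy\}$ is open and, up to a Lebesgue null set, contained in $\{T>C\}$. By the Portmanteau theorem,
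\begin{equation}\label{port}
S(C)\ge P_{\Sigma_0}\big((v'y)^2>Cy'N_vy\big)
\end{equation}
for every nonnegative definite diagonal $\Sigma_0$, singular or not.

Since $C_{\nu+1}^*=\infty$, Lemma \ref{finite} provides a vector $v$ and a coordinate subspace $\mathcal L$ of dimension $\nu+1$ on which $T_v$ is unbounded. Then $\mathcal L$ contains a unit vector $y_0$ with $N_vy_0=0$ and $v'y_0\ne0$. Let $\Sigma_0$ be the projection onto $\mathcal L$. Under $P_{\Sigma_0}$ we have $y=z_0y_0+x$, where $x$ is standard normal on $\mathcal L\cap y_0^\perp$ and independent of $z_0$. Moreover, $y'N_vy\le\|N_v\|\|x\|^2$. Condition on $x$, and note that shifting a centered normal variable cannot decrease its two-sided tail probabilities. This gives
\begin{equation}\label{lower}
S(C)\ge\Pr\big((v'y_0)^2z_0^2>C\|N_v\|\chi_\nu^2\big),
\end{equation}
where $\chi_\nu^2$ is independent of $z_0$, and $\chi_0^2=0$.

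(a) If $M_{ii}>0$, then $\bar T(e_i)<\infty$, by (\ref{C1}) for $T_{Het}$ and trivially for $T_{uc}$. If $M_{ii}=0$, that is, if $e_i\in\spn(X)$, then $\bar T(e_i)$ is $0$ or $\infty$ according as $V'e_i=0$ or not. This proves the first claim, and (\ref{lower}) proves the second.

Now let every $k$ rows of $X$ be independent, and take $v$ and $y_0$ as above. A nonzero vector in $\spn(X)$ has at most $k-1$ zero coordinates. For $T_{Het}$, the equation $N_vy_0=0$ says that $My_0$ is supported on the zero coordinates of $v$, and $X'My_0=0$ then forces $My_0=0$. For $T_{uc}$ we have $My_0=0$ directly. Hence $y_0\in\spn(X)$, so $\nu+1\ge n-k+1$. The reverse inequality was shown in Section \ref{frame}.

(b) The two bounds follow from (\ref{lower}), and from Theorem \ref{several}(b) with $s=\nu$. By (\ref{atom}), $S$ is a supremum of continuous nonincreasing functions on $(0,\infty)$, and so is right-continuous there. Also, $S(C)\to1$ as $C\downarrow0$, because $T>0$ almost everywhere. Hence $C_\Diamond(\alpha)$ exists and is positive. Its order follows from the two bounds.

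(c) Positivity of $\alpha^*$ follows from (b). We claim that if $S(C-)>S(C)$ for some $C>0$, then $S=1$ on $(0,C)$. Choose $x_l\uparrow C$ and $\Sigma_l$ with $P_{\Sigma_l}(T\ge x_l)\to S(C-)$. Let $z\sim N(0,I_n)$. As in Appendix \ref{appB}, write $T(\Sigma_l^{1/2}z)=A_l(z)/B_l(z)$ almost surely, with nonnegative polynomials of degree $2q$ scaled so that $\mathbb E(A_l(z)+B_l(z))=1$. These polynomials form a bounded set in a finite-dimensional space. Along a subsequence they therefore converge to polynomials $A_\infty$ and $B_\infty$, not both zero.

If $A_\infty-CB_\infty$ were a nonzero polynomial, the indicators of $\{A_l\ge x_lB_l\}$ and $\{A_l\ge CB_l\}$ would have the same almost sure limit. This would give $S(C-)\le S(C)$. Hence $A_\infty=CB_\infty$ and $B_\infty\not\equiv0$. It follows that $T(\Sigma_l^{1/2}z)\to C$ almost surely, which proves the claim.

If $S(C_\Diamond(\alpha))=\alpha$, then $\alpha\le\alpha^*$. If $S(C_\Diamond(\alpha))<\alpha$, then $S$ jumps at $C_\Diamond(\alpha)$, and the claim gives $S(C_\Diamond(\alpha))=\alpha^*$. In both cases the size is $\min(\alpha,\alpha^*)$.

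Finally, let $q=1$, and choose $i$ with $T_v(e_i)=C_1^*$. Then $v_i\ne0$. By (\ref{port}) with $\Sigma_0=e_ie_i'$, we have $S=1$ on $(0,C_1^*)$. By Theorem \ref{main}, $S(C_1^*)\le b_1(1)=1/2$. For the reverse inequality put $Q=vv'-C_1^*N$. Then $e_i'Qe_i=0$, while $Nv=0$ gives $v'Qe_i=\|v\|^2v_i\ne0$. The vector $y=z_0e_i+\varepsilon z$, with $z_0$ standard normal and independent of $z$, has a positive definite diagonal covariance matrix, and
\[
y'Qy/\varepsilon\to2z_0\,e_i'Qz\qquad\text{as }\varepsilon\downarrow0 .
\]
The limit is symmetrically distributed and almost surely nonzero, so $S(C_1^*)\ge1/2$. Hence $\alpha^*=1/2$ and $C_\Diamond(1/2)=C_1^*$. $\blacksquare$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bakirov, N. K. (1998). Nonhomogeneous samples in the Behrens--Fisher problem. \emph{Journal of Mathematical Sciences}, 89, 1460--1467.
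\item Bakirov, N. K. and Sz\'ekely, G. J. (2005). Student's $t$-test for Gaussian scale mixtures. \emph{Zapiski Nauchnyh Seminarov POMI}, 328, 5--19.
\item Blekherman, G., Dey, S. S., Shu, K. and Sun, S. (2022). Hyperbolic relaxation of $k$-locally positive semidefinite matrices. \emph{SIAM Journal on Optimization}, 32. arXiv:2012.04031.
\item Chazelle, B. and Friedman, J. (1990). A deterministic view of random sampling and its use in geometry. \emph{Combinatorica}, 10, 229--249.
\item Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proceedings of IEEE MILCOM}, 571--575.
\item Hansen, B. E. (2025). Jackknife standard errors for clustered regression. \emph{Review of Economic Studies}, forthcoming.
\item Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics}, 27, 713--721.
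\item Ibragimov, R. and M\"uller, U. K. (2016). Inference with few heterogeneous clusters. \emph{Review of Economics and Statistics}, 98, 83--96.
\item MacKinnon, J. G. and White, H. (1985). Some heteroskedasticity-consistent covariance matrix estimators with improved finite sample properties. \emph{Journal of Econometrics}, 29, 305--325.
\item Matou\v sek, J. (1991). Cutting hyperplane arrangements. \emph{Discrete and Computational Geometry}, 6, 385--406.
\item P\"otscher, B. M. and Preinerstorfer, D. (2024). A necessary and sufficient condition for size controllability of heteroskedasticity robust test statistics. arXiv preprint.
\item P\"otscher, B. M. and Preinerstorfer, D. (2025). Valid heteroskedasticity robust testing. \emph{Econometric Theory}, 41. arXiv:2104.12597; numbering refers to the version of July 2023.
\item Rockafellar, R. T. (1969). The elementary vectors of a subspace of $\R^N$. In \emph{Combinatorial Mathematics and Its Applications}, University of North Carolina Press, 104--127.
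\item White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica}, 48, 817--838.
\end{list}

\end{document}
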